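# Artificial Diffusion in Infinitesimal World Models: Closed-Loop Guarantees Without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many engineered systems are nearly deterministic, while finite-sample theory for continuous-time reinforcement learning usually assumes noise in every state direction. A common bridge is to add a small diffusion to the model, solve the Hamilton–Jacobi–Bellman equation, and run the greedy policy on the real system. The values converge as the diffusion vanishes. We study whether the policies become optimal.

With isotropic diffusion they need not: we give a planar system whose regret stays bounded below on an open set of initial states. With quadratic action costs and diffusion along the actuators they always do, outside an exponentially small set of initial states. This holds for every discount, needs no controllability or regularity of the value function, and extends to box-constrained, non-affine systems through dynamic feedback. For semiconvex values we also justify isotropic diffusion, proving sub-Gaussian regret tails with the optimal exponent. Finally, we obtain an offline regret bound that is uniform down to zero noise.

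**Index terms:** Learning for control, reinforcement learning, stochastic optimal control, vanishing viscosity.

## I. INTRODUCTION

The value function of a pendulum, a manipulator or a vehicle has kinks where two maneuvers tie. Methods that represent values by smooth functions therefore often add a term $\epsilon\Delta$ to the Hamilton–Jacobi–Bellman (HJB) equation. Hoischen et al. [1] do so when they apply their generator world model to a deterministic pendulum. They also propose $2\epsilon I$ as an upper-bound surrogate for an unknown noise covariance. Their guarantees, however, concern the value function of a uniformly elliptic system. They do not cover the resulting policy on a system that lacks the added noise.

Convergence of values does not settle this question. At a tie, the viscous policy waits for the noise to choose a side, and a noise-free system can wait forever. Moreover, the closed loop may steer many initial states to the same tie. We show that the loss from waiting is governed by the volume expansion of the closed loop, which cannot be large for most initial states.

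**Contributions.**

1. We construct a fixed system with a Lipschitz reward for which the exact isotropic feedback is not asymptotically optimal on an open set (Proposition VIII.2).
2. We give a remedy that needs no structural assumption. If diffusion acts along the actuators, every smooth function with a small HJB residual yields a near-optimal policy (Theorem V.1 and Corollary V.4). The same assertion is false for isotropic diffusion (Proposition VIII.3).
3. For exact isotropic solutions with Lipschitz, semiconvex values, we prove the tail bound $\exp(-t^2/(C\rho\epsilon))$ for the normalized regret, where $\rho$ is the discount (Theorem VI.3). This covers underactuated systems.
4. From $N$ drift measurements, we obtain mean regret $O(N^{-1/2}+\epsilon)$ for large discounts, without ellipticity (Corollary VII.2). The order $\epsilon$ and the tail exponent $t^2/\epsilon$ are both sharp (Proposition VIII.1).

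**Organization of the paper.** Sections II and III cover earlier work and the setting. Section IV proves two volume estimates. Sections V and VI treat the two kinds of diffusion, and Section VII adds learning. Section VIII gives the examples. The remaining proofs are in the appendix.

## II. LITERATURE REVIEW

### A. CONTINUOUS-TIME RL AND STATISTICAL GUARANTEES

Uniform ellipticity underlies the value bounds of [1], the oracle inequalities of Mou [2], and the policy-iteration guarantee of Yao et al. [3]. Zhu et al. [4] allow degenerate noise and analyze time-discretization error. Our subject is the error caused by planning with noise that the real system does not have.

### B. VANISHING VISCOSITY

Lipschitz values converge at the rate $\sqrt\epsilon$ [5]. This improves to $\epsilon\log(1/\epsilon)$ for nondegenerate quadratic Hamiltonians [6], and to $\epsilon$ in $L^1$ under one-sided Hessian bounds [7]. Fleming's expansions [8] also describe the feedback, in regions where the limiting value is smooth. Noise along the actuators, with its logarithmic transformation, is the setting of path-integral control [9]. Its deterministic suboptimality has been analyzed for smooth discrete-time problems [10].

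### C. FEEDBACK SYNTHESIS AND VOLUME METHODS

The closest work is that of Kunisch and Vásquez-Varas [11]. They regularize a known value function to obtain smooth near-optimal feedback, including in some Hölder cases, and use one-sided Hessian bounds to prove $L^p$ estimates. Theorem VII.1 builds on this idea and on the $L^1$ stability of Lin and Tadmor [7]. Trading pointwise guarantees for a divergence condition goes back to Rantzer [12].

To our knowledge, the unconditional residual guarantee, the exponential tails, the Hessian inequality of Lemma VI.2 and the counterexamples are new.

## III. PRELIMINARIES

**Notation.** States lie in $\mathbb R^n$ and actions in $U\subseteq\mathbb R^m$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The space $C_b^k$ consists of functions with bounded continuous derivatives of orders $0$ to $k$. Unless stated otherwise, $C$ depends only on $n,m$ and the bounds $K,M$ below. Throughout, $0<\epsilon\le1$.

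### A. CONTINUOUS-TIME MARKOV DECISION PROCESSES

The real system is
$$dS_t=(f(S_t)+G(S_t)a_t)\,dt+\Sigma\,dW_t,\tag{1}$$
where $\Sigma$ is constant and may be singular or zero. The return is
$$\mathbb E\int_0^\infty e^{-\rho t}\big(r(S_t)-c(a_t)\big)\,dt,\qquad\rho>0.$$
Let $V^\star$ be its supremum over bounded progressively measurable controls. A feedback $\pi$ with return $V^\pi$ has regret $\mathrm{Reg}_\pi=V^\star-V^\pi$.

**Assumption III.1 (Dynamics and reward).** The maps $f,G$ have bounded derivatives of every positive order. A constant $K\ge1$ bounds $|f(0)|$, $|G|$, $|r|$, the Lipschitz constant of $r$, and the first two derivatives of $f,G$. The action cost has one of two forms:

- **(Q)** $U=\mathbb R^m$ and $c(a)=\frac12|a|^2$.
- **(B)** $U$ is compact and convex, $c$ is continuous, $c-\frac12|\cdot|^2$ is convex, and $|a|,|c(a)|\le K$ on $U$.

We call $r$ *smooth* if it also has bounded derivatives of every order and $|\nabla^2r|\le K$.

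**Assumption III.2 (Reference distribution).** The probability density $\mu$ is positive and $C^2$, with
$$(1+|s|)\,|\nabla\log\mu|+|\nabla^2\log\mu|\le K.$$

An example is $\mu\propto(1+|s|^2)^{-(2n+1)/4}$. Every bounded, compactly supported initial density is dominated by a multiple of $\mu$. We write $\operatorname{div}_\mu b=\operatorname{div}b+b\cdot\nabla\log\mu$.

### B. HAMILTON–JACOBI–BELLMAN EQUATIONS

The Fenchel conjugate $\mathcal D(\lambda)=\max_{a\in U}\{a\cdot\lambda-c(a)\}$ is convex with a $1$-Lipschitz gradient. With $g_1,\dots,g_m$ the columns of $G$, define
$$\mathcal T_0V=-\rho V+f\cdot\nabla V+r+\mathcal D(G^\top\nabla V),\qquad\Delta_G=\sum_i(g_i\cdot\nabla)^2,$$
$$\mathcal T^{\rm iso}_\epsilon=\mathcal T_0+\epsilon\Delta,\qquad\mathcal T^{\rm act}_\epsilon=\mathcal T_0+\epsilon\Delta_G.$$
The two operators correspond to the noise terms $\sqrt{2\epsilon}\,dW$ and $\sqrt{2\epsilon}\,G\circ dW$ (Stratonovich). The greedy policy of $V$ is $\pi_V=\nabla\mathcal D(G^\top\nabla V)$.

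### C. PROBLEM STATEMENT

We plan with one of these operators and deploy $\pi_V$ on (1). We seek guarantees with three properties.

- **(P1) Closed loop:** they bound regret on the real system.
- **(P2) No ellipticity:** they remain valid at $\Sigma=0$.
- **(P3) Global validity:** they allow kinks in $V^\star$ and nonunique optimal trajectories.

## IV. THE VOLUME PERSPECTIVE

In this section $dS_t=b(S_t)dt+\Sigma\,dW_t$. The first estimate limits expansion, whatever the size of the derivative of $b$.

**Lemma IV.1 (Expansion).** *Let $b\in C^1$ have a bounded derivative, and set*
$$Z(s)=\mathbb E_s\int_0^\infty e^{-\rho t}\Big[\operatorname{div}_\mu b+\tfrac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2\log\mu)\Big](S_t)\,dt.$$
*Then $\int e^Z\,d\mu\le1$. In particular, $\mu(Z>t)\le e^{-t}$ and $\int Z\,d\mu\le0$.*

*Proof.* For each Brownian path, $s\mapsto S_t$ is a diffeomorphism. By Liouville's formula,
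$$J_t(s)=\frac{\mu(S_t)}{\mu(s)}\exp\int_0^t\operatorname{div}b(S_u)\,du$$
satisfies $\int J_t\,d\mu=1$. Itô's formula and Fubini's theorem give $Z=\int_0^\infty\rho e^{-\rho t}\,\mathbb E\log J_t\,dt$. Apply Jensen's inequality. ∎

The second estimate limits compression, after discarding trajectories at a rate $k$.

**Lemma IV.2 (Compression).** *Let $b$ be locally Lipschitz with linear growth, and let $k\ge0$ be continuous. Suppose that, almost everywhere,*
$$\tfrac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2\mu)-\operatorname{div}(\mu b)\le(\omega+k)\mu.$$
*Then every Borel function $\varphi\ge0$ satisfies*
$$\mathbb E_\mu\big[e^{-\int_0^tk(S_u)du}\varphi(S_t)\big]\le e^{\omega t}\int\varphi\,d\mu.$$

*Proof.* Choose a version of $\operatorname{div}b$ for which the hypothesis holds everywhere. The flow is locally bi-Lipschitz, so we may change variables to $y=S_t$. The left side becomes
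$$\int\varphi(y)\,\mathbb E\Big[\mu(Y_t)\,e^{-\int_0^t(k+\operatorname{div}b)(Y_u)du}\Big]dy,$$
where the reversed path solves $dY=-b(Y)du+\Sigma\,d\widetilde W$ with $Y_0=y$. By Itô's formula, $e^{-\omega t}$ times the bracket is a nonnegative local supermartingale that starts at $\mu(y)$. ∎

## V. DIFFUSION ALONG THE ACTUATORS

Assume (Q) and $\Sigma=0$ in this section. Let $V^\star_\epsilon$ be the optimal value under the noise $\sqrt{2\epsilon}\,G\circ dW$, and put $\ell_\epsilon=(V^\star-V^\star_\epsilon)_+$.

**Theorem V.1 (A small residual certifies the policy).** *Let $\rho>0$ and $V\in C_b^2$ be arbitrary, and put $\eta=\|\mathcal T^{\rm act}_\epsilon V\|_\infty$. For every $t\ge0$,*
$$\mu\Big(\mathrm{Reg}_{\pi_V}>2\ell_\epsilon+\frac{4\eta+C\epsilon}{\rho}+2\epsilon t\Big)\le e^{-t}.\tag{2}$$
*Moreover,*
$$\int\mathrm{Reg}_{\pi_V}\,d\mu\le2\int\ell_\epsilon\,d\mu+\frac{4\eta+C\epsilon}{\rho},$$
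*and $\ell_\epsilon\to0$ pointwise and in $L^1(\mu)$ as $\epsilon\to0$.*

The reason is that $\Delta_GV$ equals the divergence of the closed loop, up to lower-order terms. No bound on the derivatives of $V$ enters (2), so $V$ may come from kernels, networks or any other solver. Suitable functions always exist.

**Proposition V.2 (Global convergence of the HJB flow).** *For smooth $r$, the flow $\partial_tV=\mathcal T^{\rm act}_\epsilon V$, $V(0)=0$, has a classical solution with $V(T)\in C_b^2$ and*
$$\|\mathcal T^{\rm act}_\epsilon V(T)\|_\infty\le Ke^{-\rho T}.$$
*For Lipschitz $r$, arbitrarily small residuals are also attained in $C_b^2$.*

**Corollary V.3 (Rates with a learned drift).** *Let $G$ be constant, $r$ smooth, and $\alpha\in(0,1]$ with $\alpha<\rho/K$. Suppose $\hat f$ satisfies Assumption III.1 and $\|\hat f-f\|_\infty\le\delta$, where $0<\delta\le1$. Run the flow for $\hat f$ until $T=K^{-1}\log(1/\delta)$. Its greedy policy $\pi$ satisfies*
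$$\mu\big(\mathrm{Reg}_\pi>C_{\alpha,\rho}(\epsilon^{\alpha/2}+\delta^\alpha)+2\epsilon t\big)\le e^{-t}.$$

Since Theorem V.1 has no structural hypotheses, it also handles constraints and non-affine actions. Consider $\dot s=F(s,a)$ with $a\in[-1,1]^m$. Let $F$ have bounded derivatives of every positive order, and let the reward $R(s,a)$ be bounded and Lipschitz. Add an integrator:
$$\dot s=F(s,\sin w),\qquad\dot w=\gamma v,\qquad\text{reward }R(s,\sin w)-\tfrac12|v|^2.\tag{3}$$
The sine acts componentwise. This problem has form (Q), and its artificial diffusion acts only on $w$.

**Corollary V.4 (General systems).** *Fix any $\rho,\tau>0$ and a reference density on $(s,w)$. For every sufficiently large $\gamma$ there are $\epsilon_0,\eta_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $V\in C_b^2$ satisfies $\|\mathcal T^{\rm act}_\epsilon V\|_\infty\le\eta_0$ for (3), then the controller*
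$$a=\sin w,\qquad\dot w=\gamma^2\nabla_wV(s,w)$$
*has mean regret at most $\tau$ in the original problem.*

## VI. ISOTROPIC DIFFUSION

We now allow any unknown noise with $\Sigma\Sigma^\top\preceq2\epsilon I$. A bounded $C^2$ solution of $\mathcal T^{\rm iso}_\epsilon V=0$ is *$M$-regular* if
$$|\nabla V|\le M,\qquad\nabla^2V\succeq-MI.$$
These bounds allow kinks in the limit $\epsilon\to0$.

**Proposition VI.1 (Regular solutions).** *For smooth $r$, an $M$-regular solution exists, with $M$ independent of $\epsilon$, in each of the following cases.*

1. *The discount satisfies $\rho\ge\rho_0(n,m,K)$. Then $M$ is also independent of $\rho$.*
2. *The discount is arbitrary, (Q) holds, and the system is mechanical: $\dot q=v$, $\dot v=F(q,v)+a$.*

The Laplacian involves all state directions, whereas closed-loop expansion involves only the actuated ones. The next inequality connects them, with no rank or bracket condition on $G$.

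**Lemma VI.2 (Actuated curvature controls total curvature).** *Assume (Q), let $r$ be smooth, and suppose $|(f\cdot\nabla)G|\le K$. For an $M$-regular solution $V$, put $Q=\nabla^2V+MI$. Then, everywhere and for every $A\ge1$,*
$$\operatorname{Tr}Q\le A\operatorname{Tr}(G^\top QG)+C\Big(\frac1{A\epsilon}+A^{3/2}\Big).\tag{4}$$

The extra bound on $G$ holds, after enlarging $K$, if $G$ is constant or $f$ is bounded.

**Theorem VI.3 (Sub-Gaussian regret).** *Under the hypotheses of Lemma VI.2,*
$$\mu\big(\rho\,\mathrm{Reg}_{\pi_V}>t\big)\le\exp\Big(-\frac{t^2}{C\rho\epsilon}\Big)\qquad\text{for all }t\ge C\epsilon^{2/5},\tag{5}$$
*and $\rho\int\mathrm{Reg}_{\pi_V}\,d\mu\le C\epsilon^{2/5}$. The constant depends on $\rho$ only through $M$.*

## VII. END-TO-END FINITE-SAMPLE GUARANTEES

Both cost types are allowed here, and again $\Sigma\Sigma^\top\preceq2\epsilon I$. Let $(\hat f,\hat G)$ be a learned model satisfying Assumption III.1, with error
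$$\delta=\int\big(|\hat f-f|+|\hat G-G|\big)\,d\mu.$$

**Theorem VII.1 (From model error to regret).** *Suppose the isotropic equations of the true and learned models have $M$-regular solutions $V$ and $\hat V$. Put $\hat\pi=\nabla\mathcal D(\hat G^\top\nabla\hat V)$ and*
$$\omega=\sup(\operatorname{div}_\mu f)_-+C(\|G\|_{C^1}+\epsilon).$$
*For every $\beta\in(0,1]$ with $\beta\omega<\rho$,*
$$\int\mathrm{Reg}_{\hat\pi}\,d\mu\le\frac{C(1+\rho^{-1})}{\rho-\beta\omega}\,(\delta+\epsilon)^\beta.\tag{6}$$

The difficulty is that $\hat G\ne G$ destroys the lower bound on the closed-loop divergence. The proof discards trajectories at the rate of this excess compression and shows that the discarded mass is of order $\delta$.

For the statistical step, write $\mathsf F=[f\ G]$. As in [1], the data are i.i.d. pairs $(s_i,a_i)$ with exact drifts $d_i=\mathsf F(s_i)(1,a_i)$. Suppose $s_i\sim\mu$, $|a_i|\le K$, and
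$$\mathbb E[(1,a)(1,a)^\top\mid s]\succeq c_{\rm sep}^{-2}I.$$
Let $\mathsf F-\mathsf F_0$ have norm at most $B$ in the matrix-valued reproducing kernel Hilbert space of a scalar kernel with $\mathsf k(s,s)\le1$. Here $\mathsf F_0$ is known, and every model in this ball is assumed to satisfy Assumption III.1. Gaussian kernels qualify. Estimate $\mathsf F-\mathsf F_0$ by ridge regression with the kernel $\mathsf k(s,s')(1+a\cdot a')$ and regularization $(1+K^2)/N$.

**Corollary VII.2 (Offline learning without ellipticity).** *If $r$ is smooth and $\rho\ge\rho_1(n,m,K)$, then*
$$\mathbb E\int\mathrm{Reg}_{\hat\pi}\,d\mu\le C\Big(\frac{c_{\rm sep}B}{\sqrt N}+\epsilon\Big).$$

No spectral gap or smallness of the estimation error is assumed.

## VIII. ANALYTICAL EXAMPLES

All examples have $\Sigma=0$.

### A. SHARPNESS OF THE RATES

Take $\dot y=y+\gamma a$, cost (Q), and $\rho=1$. Let $r$ be smooth, even and nondecreasing in $|y|$, with $r=0$ for $|y|\le1$ and $r=1$ for $|y|\ge2$.

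**Proposition VIII.1.** *For $\sqrt\epsilon\le\gamma^2\le1/4$, there is an $M$-regular solution $V$ with $M$ independent of $\epsilon$ and $\gamma$. It satisfies*
$$\mathrm{Reg}_{\pi_V}(y)\ge\frac{\gamma^2}{40}\qquad\text{whenever}\qquad|y|\le\frac{\gamma^2}{300}\,e^{-5\gamma^4/\epsilon}.$$

Thus an exceptional set is unavoidable, and the exponent $t^2/\epsilon$ in (5) is optimal. Taking $\gamma^2=\sqrt\epsilon$ gives mean regret at least a constant times $\epsilon$. For $\mu\propto(1+y^2)^{-3/4}$, this choice has $\omega=\frac12+o(1)<\rho$. So the order $\epsilon$ in (6) is optimal, even when all derivatives of the data are uniformly bounded.

### B. FAILURE OF THE EXACT ISOTROPIC FEEDBACK

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,3)$ and equal to $1$ on $[1,2]$. Put $\tilde\chi(x)=\chi(x-3)$. Let $\rho=1$ and
$$\dot x=1,\qquad\dot y=\chi(x)a_0+a_1-a_2,\qquad U=[-1,1]\times[0,1]^2,$$
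$$c(a)=\tfrac12|a|^2+a_1+a_2,\qquad r=\phi(x)\operatorname{dist}(y,4\mathbb Z),\qquad\phi=4\tilde\chi-4\tilde\chi'-1.$$

**Proposition VIII.2.** *Let $V_\epsilon$ be the bounded solution of $\mathcal T^{\rm iso}_\epsilon V=0$. There are $c_0,y_*>0$ such that, for all small $\epsilon$,*
$$\mathrm{Reg}_{\pi_{V_\epsilon}}\ge c_0\quad\text{on }(-1,0)\times(-y_*,y_*).$$

The first actuator pushes these states exponentially close to a tie. The other two have a fuel cost and never fire. After rescaling the action box, Corollary V.4 applies to this system and removes the failure.

### C. FAILURE OF THE ISOTROPIC RESIDUAL

**Proposition VIII.3.** *For every $\rho>0$, there is a fixed problem of type (Q) on $\mathbb R^3$ and a family $V_\epsilon\in C_b^2$ such that*
$$\|\mathcal T^{\rm iso}_\epsilon V_\epsilon\|_\infty=O(\epsilon^{1/10}),\qquad\liminf_{\epsilon\to0}\int\mathrm{Reg}_{\pi_{V_\epsilon}}\,d\mu>0.$$

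Hence $\Delta_G$ cannot be replaced by $\Delta$ in Theorem V.1.

## IX. CONCLUSION

Artificial diffusion can give the right value and the wrong policy. Placing it along the actuators, after adding an integrator when necessary, gives near-optimal feedback for every discount. Isotropic diffusion is justified when the values are uniformly Lipschitz and semiconvex.

**Limitations and Open Questions**

*Isotropic diffusion.* Our counterexamples have Lipschitz rewards that are not $C^1$. We do not know whether exact isotropic feedback can fail with smooth data and a small discount. This regime includes the torque-limited pendulum of [1].

*Rates.* We have not determined whether the threshold $\epsilon^{2/5}$ in (5) can be lowered to $\epsilon^{1/2}$. We do not claim that the rate in $N$ is minimax.

*Algorithm.* Sections VI and VII concern exact HJB solutions. Section V accepts any smooth approximation, but does not bound the cost of computing one.

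## APPENDIX

### A. DIFFUSION ALONG THE ACTUATORS

*Proof of Theorem V.1.* Assume $\eta<\infty$. Put $\pi=G^\top\nabla V$ and $b=f+G\pi$, and let $\dot s_t=b(s_t)$. Differentiating $e^{-\rho t}V(s_t)$ and integrating gives
$$V-V^\pi=\int_0^\infty e^{-\rho t}\big(\epsilon\Delta_GV-\mathcal T^{\rm act}_\epsilon V\big)(s_t)\,dt.$$
The functions $\operatorname{div}_\mu f$ and $\operatorname{div}_\mu g_i$ are bounded by $C$. Therefore
$$\Delta_GV=\operatorname{div}_\mu b-\operatorname{div}_\mu f-\sum_i\pi_i\operatorname{div}_\mu g_i\le\operatorname{div}_\mu b+C+\tfrac14|\pi|^2.$$
Since $V^\star\ge-K/\rho$, the control energy satisfies
$$\int_0^\infty e^{-\rho t}\tfrac12|\pi(s_t)|^2dt\le K/\rho-V^\pi\le2K/\rho+\mathrm{Reg}_\pi.$$
With $Z$ from Lemma IV.1, it follows that
$$V-V^\pi\le\epsilon Z+(\eta+C\epsilon)/\rho+\tfrac12\mathrm{Reg}_\pi.$$
Itô's formula for the artificially noisy system gives $V^\star_\epsilon\le V+\eta/\rho$. Hence $V^\star-V\le\ell_\epsilon+\eta/\rho$. Adding and rearranging,
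$$\mathrm{Reg}_\pi\le2\ell_\epsilon+(4\eta+C\epsilon)/\rho+2\epsilon Z.$$
Lemma IV.1 yields both bounds.

Finally, fix a bounded open-loop control. Its noisy trajectory converges in probability to its deterministic trajectory on bounded time intervals, so its return converges. Thus $\liminf V^\star_\epsilon\ge V^\star$. Since $0\le\ell_\epsilon\le2K/\rho$, dominated convergence applies. ∎

*Proof of Proposition V.2.* For $\psi=e^{V/(2\epsilon)}$, the flow reads
$$\partial_t\psi=f\cdot\nabla\psi+\epsilon\Delta_G\psi+\Big(\frac r{2\epsilon}-\rho\log\psi\Big)\psi,\qquad\psi(0)=1.$$
Cut off the last term smoothly outside the range $|\log\psi|\le K/(2\epsilon\rho)$. A semilinear parabolic equation whose coefficients have three bounded derivatives has a classical solution, without any nondegeneracy condition [13].

The linear semigroup is bounded on $C_b^3$ over bounded time intervals, by the moment bounds for derivatives of its stochastic flow. In Duhamel's formula, the highest derivative of the nonlinear term enters linearly. Gronwall's inequality therefore bounds the Picard iterates in $C_b^3$, and so $\psi(t)\in C_b^2$. The constants $e^{\pm K/(2\epsilon\rho)}$ are a supersolution and a subsolution, so the cutoff is never active.

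By verification, $V(T)$ is the optimal discounted value of the noisy problem with horizon $T$. The running reward is at most $K$, and zero action earns at least $-K$. Hence
$$|V(T+h)-V(T)|\le K\int_T^{T+h}e^{-\rho t}dt,$$
which gives the residual bound. For Lipschitz $r$, apply this to smooth uniform approximations of $r$. ∎

*Proof of Corollary V.3.* Under the same control, the noisy and deterministic trajectories satisfy $\mathbb E|S_t-s_t|\le K\sqrt{2\epsilon t}\,e^{Kt}$. Since $|r(s)-r(s')|\le2K|s-s'|^\alpha$,
$$\|V^\star-V^\star_\epsilon\|_\infty\le C_{\alpha,\rho}\,\epsilon^{\alpha/2}.\tag{7}$$
Using the same control from two initial states shows that the learned flow satisfies $|\nabla V(T)|\le K\int_0^Te^{(K-\rho)t}dt$. Its residual for the true drift is therefore at most
$$Ke^{-\rho T}+K\int_0^T\delta e^{Kt}e^{-\rho t}dt\le C_{\alpha,\rho}\,\delta^\alpha,$$
because $\delta e^{Kt}\le(\delta e^{Kt})^\alpha$ on $[0,T]$. Apply (2). ∎

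*Proof of Corollary V.4.* Given a control $a$ and a horizon $T$, approximate $\arcsin a$ in $L^1(0,T)$ by a smooth path $w$ with the prescribed initial value. Hold $w$ constant after $T$. The cost of this path in (3) is $O(\gamma^{-2})$. Thus the optimal value of (3) converges pointwise and boundedly to that of the original problem as $\gamma\to\infty$.

Choose $\gamma$ so that the mean difference is at most $\tau/2$, and apply Theorem V.1 to (3). Removing the penalty on $v$ can only increase the controller's return. ∎

### B. ISOTROPIC DIFFUSION

We use a standard fact. The value under the noise $\sqrt{2\epsilon}\,dW$ is a viscosity solution of $\mathcal T^{\rm iso}_\epsilon V=0$ [14]. If it is Lipschitz, interior elliptic estimates make it a classical solution. It is smooth in case (Q) when $r$ is smooth.

*Proof of Proposition VI.1.* Consider case 1 under (B). For a fixed control and noise path, the first two derivatives of $S_t$ in its initial state are bounded by $Ce^{Ct}$. For large $\rho$, the first two derivatives of every return are thus bounded by $C/\rho$. Their supremum is Lipschitz and semiconvex with the same bounds. Under (Q), first impose $|a|\le1$. For large $\rho$ we get $|G^\top\nabla V|\le1$, so the same function solves the unconstrained equation.

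In case 2, take $|\xi|\le1$. Let $h$ be the cubic with $(h,h')(0)=\xi$ and $(h,h')(1)=0$, extended by zero. If the control $a$ produces $S$ from $s$, then
$$a^\pm=a\pm h''+F(S)-F(S^\pm)$$
produces $S^\pm=S\pm(h,h')$ from $s\pm\xi$. We have $|a^\pm-a|\le C|\xi|$ and $|a^++a^--2a|\le C|\xi|^2$.

The first and second differences of the running reward are therefore bounded by $C(1+|a|)|\xi|$ and $C(1+|a|)|\xi|^2$, and they vanish after time $1$. Near-optimal controls satisfy $\mathbb E\int_0^1|a|^2dt\le C_\rho$. This gives both bounds. ∎

*Proof of Lemma VI.2.* We use Bernstein's method, with an auxiliary matrix variable that avoids third derivatives of $V$. Put
$$p=\nabla V,\quad H=\nabla^2V,\quad D=\operatorname{Tr}Q,\quad\kappa=\operatorname{Tr}(G^\top QG),$$
$$\mathcal L=\epsilon\Delta+(f+GG^\top p)\cdot\nabla.$$
Differentiating the HJB equation gives $|(\mathcal L-\rho)p|\le C$ and
$$(\mathcal L-\rho)H=-QGG^\top Q-B_1^\top Q-QB_1-B_2,\qquad|B_1|+|B_2|\le C.$$
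Since $Q\succeq0$, we have $|QG|^2\le\kappa D$. Also $|H|^2\ge D^2/(2n)-C$. For a constant matrix $X$ with $|X|\le K$, we obtain
$$\begin{aligned}
(\mathcal L-\rho)\operatorname{Tr}H&\ge-\kappa D-CD-C,\\
-(\mathcal L-\rho)\operatorname{Tr}(X^\top HX)&\ge|G^\top QX|^2-C|QX|-C,\\
(\mathcal L-\rho)|p|^2&\ge\epsilon D^2/n-C.
\end{aligned}\tag{8}$$

**A maximum principle.** Let $\Psi(s,X)$ be smooth and tend to $-\infty$ as $|X|\to\infty$, locally uniformly in $s$. Suppose that $\mathcal L\Psi\ge\Psi^2/A-B_0$ whenever $\Psi>0$ and $X$ maximizes $\Psi(s,\cdot)$. Here $\mathcal L$ acts on $s$ only. Then
$$\Psi\le C\big(A+\sqrt{AB_0}\big).\tag{9}$$
To see this, let $R\ge1$, $\zeta=1-|s|^2/R^2$ and $w=\theta\zeta^{-2}$. Linear growth of the drift gives $\mathcal Lw\le C\theta\zeta^{-4}$ on $|s|<R$. At a positive maximum of $\Psi-w$, we would have $\theta^2/A\le C\theta+B_0$. This fails for $\theta=2CA+2\sqrt{AB_0}$. Letting $R\to\infty$ proves (9). The argument also applies when there is no variable $X$.

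**A preliminary bound.** Let $\beta_0=n(K^2+2)/\epsilon$ and
$$\Psi_0=\operatorname{Tr}H+\beta_0(|p|^2-M^2)\le D.$$
Where $\Psi_0>0$, the terms multiplied by $\rho$ have a nonnegative sum. So (8) and $\kappa\le K^2D$ give $\mathcal L\Psi_0\ge D^2-C\beta_0$. By (9), $D\le C_1/\epsilon$.

**The main bound.** Set $\Theta=C_1A/\epsilon$, $\beta_1=(2m+2)n/(A\epsilon)$, and
$$\Psi(s,X)=\operatorname{Tr}H-A\operatorname{Tr}(X^\top QX)+\beta_1(|p|^2-M^2)-\Theta|X-G(s)|^2\le D.$$
The maximizing matrix is $X=(I+AQ/\Theta)^{-1}G$. Since $0\preceq AQ/\Theta\preceq I$, it satisfies $|X|\le K$ and
$$|G^\top QX|^2\ge\frac{(\operatorname{Tr}G^\top QX)^2}{m}\ge\frac{\kappa^2}{4m},\qquad\Theta|X-G|=A|QX|\le A\sqrt{\kappa D}.$$
Because $|\mathcal LG|\le C$,
$$\Theta\,\mathcal L|X-G|^2\le C\Theta(|X-G|+\epsilon)\le CA\big(\sqrt{\kappa D}+1\big).$$
Write $I_1=A\kappa^2$ and $I_2=D^2/A$. Where $\Psi>0$, the terms multiplied by $\rho$ again have a nonnegative sum. Thus (8) gives
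$$\mathcal L\Psi\ge\frac{I_1}{4m}+(2m+2)I_2-\sqrt{I_1I_2}-CA\sqrt{I_1+I_2}-C(A+\beta_1).$$
By Young's inequality,
$$\sqrt{I_1I_2}\le\frac{I_1}{8m}+2mI_2,\qquad CA\sqrt{I_1+I_2}\le\frac{I_1+I_2}{8m}+C'A^2.$$
Hence $\mathcal L\Psi\ge\Psi^2/A-C(A^2+\beta_1)$. By (9), $\Psi\le C(A^{3/2}+\beta_1)$. Evaluating at $X=G(s)$ proves (4). ∎

*Proof of Theorem VI.3.* Put $P=\epsilon I-\frac12\Sigma\Sigma^\top$, so that $0\preceq P\preceq\epsilon I$. Then
$$-nM\epsilon\le\operatorname{Tr}(P\nabla^2V)\le\epsilon\operatorname{Tr}Q.$$
Apply Itô's formula on (1), first under an arbitrary control and then under $\pi_V$. This yields
$$V^\star\le V+\frac{nM\epsilon}\rho,\qquad V-V^{\pi_V}\le\epsilon\,\mathbb E\int_0^\infty e^{-\rho t}\operatorname{Tr}Q(S_t)\,dt.\tag{10}$$
By the preliminary bound above, the closed-loop drift $b$ has a bounded derivative. Moreover, $\operatorname{Tr}(G^\top QG)\le\operatorname{div}_\mu b+C$. Combining (4), (10) and Lemma IV.1,
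$$\rho\,\mathrm{Reg}_{\pi_V}\le\rho A\epsilon Z+C_2(A^{-1}+\epsilon A^{3/2})\qquad(A\ge1).$$
The choice $A=\epsilon^{-2/5}$ gives the mean bound.

Since $|\pi_V|\le KM$, we may enlarge $C_2$ so that $\rho\,\mathrm{Reg}_{\pi_V}\le4C_2$ everywhere. For $4C_2\epsilon^{2/5}\le t\le4C_2$, take $A=4C_2/t$. Then $\rho\,\mathrm{Reg}_{\pi_V}>t$ implies $Z>t^2/(8C_2\rho\epsilon)$, which proves (5). ∎

### C. END-TO-END FINITE-SAMPLE GUARANTEES

*Proof of Theorem VII.1.* Write $E=\hat G-G$, $\mathsf e=|\hat f-f|+|E|$, $\hat Q=\nabla^2\hat V+MI$ and $k=\frac14|E|^2\operatorname{Tr}\hat Q$. Integrate by parts against cutoff functions, using $\hat Q\succeq0$ to pass to the limit. This gives
$$\int\operatorname{Tr}\hat Q\,d\mu\le C,\qquad\int k\,d\mu\le C\int|E|\,d\mu\le C\delta.\tag{11}$$

**Compression.** With $\bar G=(G+\hat G)/2$, the symmetric part of $\hat G^\top\hat QG$ is $\bar G^\top\hat Q\bar G-\frac14E^\top\hat QE$. Since $0\preceq\nabla^2\mathcal D\preceq I$,
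$$\operatorname{div}_\mu(G\hat\pi)\ge\operatorname{Tr}(\nabla^2\mathcal D\,\hat G^\top\hat QG)-C\|G\|_{C^1}\ge-k-C\|G\|_{C^1}.$$
If $\mathcal D$ is not $C^2$, mollify it and pass to the limit in distributions. Thus Lemma IV.2 applies to $\hat\pi$ on the real system. Taking $E=0$ shows that it also applies, with $k=0$, to $\pi_V$ under the true drift and the noise $\sqrt{2\epsilon}\,dW$.

**Comparison of values.** All values involved are bounded by $C/\rho$. Along the latter process, the two HJB equations and Itô's formula give
$$V-\hat V\le C\,\mathbb E\int_0^Te^{-\rho t}\mathsf e(S_t)\,dt+Ce^{-\rho T}/\rho.$$
Next, run $\hat\pi$ on the real system. Stop at time $T$ or when a clock with intensity $k(S_t)$ rings, whichever comes first. The remaining difference $\hat V-V^{\hat\pi}$ is at most $C/\rho$. Hence
$$\hat V-V^{\hat\pi}\le\mathbb E\int_0^Te^{-\rho t-\int_0^tk(S_u)du}\Big(\epsilon\operatorname{Tr}\hat Q+C\mathsf e+\frac{Ck}\rho\Big)(S_t)\,dt+\frac{Ce^{-\rho T}}\rho.$$
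The first inequality in (10) holds for both cost types. Add the three bounds and integrate, using Lemma IV.2 and (11):
$$\int\mathrm{Reg}_{\hat\pi}\,d\mu\le C(1+\rho^{-1})(\delta+\epsilon)\int_0^Te^{(\omega-\rho)t}dt+\frac C\rho(\epsilon+e^{-\rho T}).$$
If $\delta+\epsilon\ge1$, (6) is trivial. Otherwise choose $T$ with $(\delta+\epsilon)e^{\omega T}=1$, and use $x\le x^\beta$ on $[0,1]$. ∎

*Proof of Corollary VII.2.* We use the leave-one-out argument for ridge regression [15]. Let $\lambda=1+K^2$, which bounds the squared feature norm. The estimator minimizes the sum of squared residuals plus $\lambda$ times the squared norm. Comparison with the truth shows that this objective is at most $\lambda B^2$. In particular, the estimate lies in the model ball.

Apply the same fit to $N+1$ samples. By the Sherman–Morrison formula, each leave-one-out residual is at most twice the corresponding fitted residual. Exchangeability bounds the expected squared prediction error by $4\lambda B^2/(N+1)$. Action separation then gives $\mathbb E\delta\le Cc_{\rm sep}B/\sqrt N$. For large $\rho$, Proposition VI.1 and Theorem VII.1 apply with $\beta=1$. ∎

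### D. ANALYTICAL EXAMPLES

*Proof of Proposition VIII.1.* Here $\mathcal T^{\rm iso}_\epsilon=\mathcal T^{\rm act}_{\epsilon/\gamma^2}$. The flow of Proposition V.2 converges to the noisy value $V$, which is bounded, even and, by elliptic regularity, smooth. Put $u=V'$, $H=V''$ and $b=y+\gamma^2u$. Then
$$\epsilon H'+bH=-r',\qquad u(0)=0.$$

**Regularity.** On $y\ge0$, the function $H\exp(\epsilon^{-1}\int_0^yb)$ is nonincreasing. If $u$ became negative, it would keep decreasing, and $V$ would be unbounded. So $u\ge0$, $H(0)\ge0$ and $b\ge y$. Since $r'$ vanishes on $[0,1]$,
$$H(0)\ge H(y)\ge-\epsilon^{-1}\int_0^yr'(z)e^{-(y-z)/\epsilon}dz.$$
Thus $H\ge-\|r'\|_\infty$ and $\int_0^\infty H_-\le1$. As $\liminf_{y\to\infty}u=0$, we get $u\le1$. This proves regularity. By (7), $V^\star$ is also $1$-Lipschitz.

**Slow escape.** On $[0,\epsilon/\gamma^2]$ we have $H\ge e^{-3/2}H(0)$. Since $u\le1$, it follows that $H(0)\le5\gamma^2/\epsilon$. The closed loop therefore satisfies
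$$|y_0|\le|y_1|\le|y_0|\,e^{1+5\gamma^4/\epsilon}\le\gamma^2/100$$
for the stated initial conditions.

**Regret.** Zero action from $y\in[0,1]$ earns at least $y/2$. Applying $a=\gamma/2$ for one time unit and then zero action gives $V^\star(0)\ge(1-e^{-1})\gamma^2/8$. The closed loop earns no positive reward before time $1$. Hence
$$\mathrm{Reg}_{\pi_V}(y_0)\ge V^\star(y_0)-e^{-1}V^\star(y_1)\ge\frac{(1-e^{-1})^2\gamma^2}8-2|y_1|\ge\frac{\gamma^2}{40}.\qquad∎$$

*Proof of Proposition VIII.2.* Use the same control from two initial states. The trajectories separate at most linearly in time, so $V_\epsilon$ is Lipschitz. Likewise, $u=\partial_yV_\epsilon$ satisfies $|u|\le\|\phi\|_\infty$. By symmetry, $u=0$ at $y=0$ and $y=2$. On the strip between them,
$$u-\epsilon\Delta u-u_x-\mathsf b(x,u)u_y=\phi(x),\tag{12}$$
where the closed-loop velocity is
$$\mathsf b(x,u)=\chi\operatorname{sat}(\chi u)+\operatorname{sgn}(u)\min\{(|u|-1)_+,1\}.$$
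Here $\operatorname{sat}$ projects onto $[-1,1]$. The function $\mathsf b$ is nondecreasing in $u$, and $|\mathsf b|\le2$. The maximum principle for (12) gives
$$|u|\le\|\phi\|_\infty(1-e^{-3y/\epsilon})\le3\|\phi\|_\infty\,y/\epsilon.\tag{13}$$

**A second barrier.** Put $l=\epsilon^{2/3}$ and $h(y)=(\sqrt{y+l}-\sqrt l)\,\xi(y)$. Here $\xi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ at $2$. Then $\epsilon|h''|\le C$. Moreover, $0\le hh'\le\frac12$ on $[0,1]$ and $|h'|\le C$ on $[1,2]$. For small fixed $\theta>0$, let
$$\bar u=4\tilde\chi(x)-\theta\chi(x)h(y).$$
Where $u>\bar u$ and $\chi>0$, monotonicity gives $\mathsf b(x,u)\ge-\theta h$. Therefore, on $\{u>\bar u\}$,
$$\bar u-\epsilon\Delta\bar u-\bar u_x-\mathsf b(x,u)\bar u_y-\phi\ge1-C\epsilon-C\theta>0.$$
Since $\bar u\ge0$ on the boundary, the maximum principle gives $u\le\bar u$.

**The closed loop.** By symmetry, take $0\le y_0\le y_*=(\theta/12)^2$. While $x\le3$, the coordinate $y$ is nonnegative and nonincreasing. While $1\le x\le2$,
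$$\dot y\le-\theta h(y)\le-\tfrac\theta3\min\{\sqrt y,\,y/\sqrt l\}.$$
So $y\le l$ at $x=3/2$, and $y\le\exp(-\theta\epsilon^{-1/3}/6)$ at $x=3$. For small $\epsilon$, (13) then gives $|u|<1$. Since $\chi=0$ from there on, the policy uses zero action forever.

Now modify this control by setting $a_1=1$ while $4\le x\le5$. The state stays in $0\le y<2$, where the marginal value of $y$ is
$$\int_0^\infty e^{-t}\phi(x+t)\,dt=4\tilde\chi(x)-1.$$
This equals $3$ on $[4,5]$, while the action costs $3/2$ per unit time. The return increases by at least $c_0=\frac32e^{-6}$. ∎

*Proof of Proposition VIII.3.* Take $\dot x=1$, $\dot y=a_1$, $\dot z=\chi(x)a_2$, and set
$$V_0=-\chi|\sin y|^{3/2}+\tilde\chi|\sin y|,$$
$$r=\rho V_0-\partial_xV_0-\tfrac12\cos^2y\,\big(\tfrac94\chi^2|\sin y|+\tilde\chi^2\big).$$
This reward is bounded and Lipschitz. Define
$$\gamma=\epsilon^{1/10},\quad\zeta=z/\sqrt\epsilon,\quad\vartheta=y+\gamma\sin\zeta,\quad\nu=\epsilon+\gamma^2\cos^2\zeta,\quad u=\tilde\chi\sin\vartheta,$$
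$$\Lambda(u,\nu)=2\nu\log\cosh\frac u{2\nu},\qquad V_\epsilon=\chi\big[\epsilon^{3/4}\cos\zeta-(\sin^2y+\epsilon)^{3/4}\big]+\Lambda(u,\nu).$$

**The residual.** The two summands have disjoint supports in $x$. On the support of $\chi$, direct differentiation gives a residual of $O(\sqrt\epsilon)$.

On the support of $\tilde\chi$, the coordinate $z$ is unactuated. The identities $\nu\Lambda_{uu}+\frac12\Lambda_u^2=\frac12$ and $\epsilon(\vartheta_y^2+\vartheta_z^2)=\nu$ give
$$\epsilon\Lambda_{uu}(u_y^2+u_z^2)+\tfrac12\Lambda_u^2u_y^2=\tfrac12\tilde\chi^2\cos^2\vartheta=\tfrac12\tilde\chi^2\cos^2y+O(\gamma).$$
We have $|\Lambda_u|+|\Lambda_\nu|\le C$ and $|\Lambda_{u\nu}|+|\Lambda_{\nu\nu}|\le C/\nu$. In addition,
$$\epsilon\Big(|\Delta u|+|\nu_{zz}|+\frac{|u_z\nu_z|+\nu_z^2}\nu\Big)\le C\gamma.$$
Since $\tilde\chi\ge0$ has a bounded second derivative, $(\tilde\chi')^2\le C\tilde\chi$. Thus $u_x^2\le C|u|$, which implies
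$$\epsilon\Lambda_{uu}u_x^2\le C\nu,\qquad\Lambda_uu_x=\tilde\chi'|\sin\vartheta|+O(\sqrt\nu).$$
Finally, $\Lambda=|u|+O(\nu)$ and $\nu\le2\gamma^2$. Collecting terms gives $\mathcal T^{\rm iso}_\epsilon V_\epsilon=O(\gamma)$.

**The closed loop.** Start with $-1<x<0$, $|y|\le1/16$ and $\cos\zeta\ge0$. The $\mu$-measure of this set stays bounded below as $\epsilon\to0$. While $x\le3$, the quantity $|y|$ is nonincreasing and $\dot\zeta=-\chi^3\epsilon^{-1/4}\sin\zeta$. While $1\le x\le2$,
$$\tfrac d{dt}|y|\le-\min\{|y|^{1/2},\,\epsilon^{-1/4}|y|\}.$$
Hence $|y|+|\sin\zeta|\le3\exp(-\epsilon^{-1/4}/2)$ at $x=3$.

While $3\le x\le6$, the variable $\zeta$ is constant and $\nu\ge\gamma^2/2$. Thus $|\dot\vartheta|\le\epsilon^{-1/5}|\vartheta|$. Since $\epsilon^{-1/5}=o(\epsilon^{-1/4})$, the coordinate $y$ tends to zero uniformly during this phase. The return from $x=3$ is therefore at most
$$-\tfrac12\int_0^3e^{-\rho t}\chi(t)^2dt+o(1).$$
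From the same state, use instead $a_1=\pm\tilde\chi\cos y$ with the sign of $y$, choosing either sign at zero, and $a_2=0$. Then $r-\frac12|a|^2=\rho V_0-\frac d{dt}V_0$, so the return is $V_0(3,y)=0$. The regret is thus bounded below on the chosen set. ∎
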